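# Tail-Index of the Weight Histogram in a Single Run of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

State-dependent gradient noise gives stochastic gradient descent (SGD) a power-law stationary distribution. This is a common explanation for the heavy-tailed weights of trained networks. However, the theory describes one weight over many runs, while experiments pool many weights from one run, and those weights have all seen the same minibatches. We compute both tails for plain SGD on a wide two-layer network with high-dimensional Gaussian inputs, fluctuating around the minimum of a strongly regularized loss. Each output weight converges to a diffusion with stationary tail-index $\alpha$. For ReLU, this diffusion is exactly the power-law dynamic of Meng et al. The histogram of a layer, in contrast, stays random at infinite width. Its long-time limit almost surely has tail-index $\alpha/\gamma$, where $\gamma$ is an explicit constant of the activation. For ReLU, GELU, SiLU, softplus and ELU, $1/\gamma\approx5.53$. For a linear network, the output histogram is Gaussian. In every case the limiting histogram has finite variance, even when the stationary distribution does not.

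## 1 Introduction

The weights of a network trained by SGD often have a heavy-tailed histogram [1, 2]. Meng et al. [1] gave an explanation that needs no heavy tails in the data. Near a minimum, the variance of the gradient noise grows quadratically with the displacement, and a diffusion with such a variance has a power-law stationary density. They fitted this density to the layers of trained networks and found that the exponent grows with the batch size.

The theory and the experiment concern different objects. A stationary distribution records how one weight varies over independent runs. A histogram records how different weights vary within one run. The two agree if the weights are nearly independent copies of each other, but SGD drives all weights with the same data. The difference can be extreme. A sample from the isotropic multivariate density in [1] is a Gaussian vector times one random scalar. Each coordinate is heavy-tailed, yet the histogram of the coordinates is asymptotically Gaussian.

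We therefore ask whether state-dependent noise makes a *single* network heavy-tailed, and with which index. We answer both questions for a fully connected two-layer network. Both layers are trained, and no noise is injected. The contributions are the following.

1. We derive a scaling limit of discrete SGD in which each output weight follows a one-dimensional diffusion with state-dependent noise. The noise splits into a part shared by all neurons and a part private to each neuron (Theorem 2).
2. We show that a fraction $\gamma$ of the noise remains private when a weight is large. This fraction is positive exactly when the two asymptotic slopes of the activation differ (Proposition 1).
3. We prove that the limiting histograms of both layers almost surely have tail-index $\alpha/\gamma$. We also find the decay exponent of every positive moment of the tail mass in the output layer (Theorem 4).

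Thus the mechanism of [1] does produce power-law histograms in this model, but it needs the nonlinearity, and the resulting index is not the stationary one.

## 2 Background

Let $x\sim\mathcal N(0,I_d)$ and $y=f_0(x)+s\zeta$. The label noise $\zeta$ is independent of $x$, with mean $0$, variance $1$ and all moments finite. To isolate the fluctuations around a minimum, we train a two-layer branch on top of the regression function:
$$f(x)=f_0(x)+\frac1m\sum_{j=1}^m a_j\,\sigma(w_j\cdot x).$$
Initially $a_j=0$ and $w_j=w_j^0$, where the $w_j^0$ are independent and uniform on the unit sphere. The loss, in mean-field normalization, is
$$\ell=\frac m2\,(y-f(x))^2+\frac{\lambda_a}2\sum_ja_j^2+\frac{\lambda_w}2\sum_j|w_j-w_j^0|^2 .$$
The initial point is the unique minimizer of $\mathbb E\ell$. We run SGD on all $a_j$ and $w_j$, with learning rate $\eta$ and a fresh minibatch of size $b$ at each step.

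**Tail-index.** A probability measure $\mu$ on $\mathbb R$ has tail-index $\alpha\in(0,\infty]$ if $\log\mu(\{|u|>x\})/\log x\to-\alpha$ as $x\to\infty$.

**Power-law dynamic.** After rescaling, the one-dimensional model of [1] is
$$dA=-A\,dt+\sqrt{2\theta(1+A^2)}\,dB. \tag{1}$$
In the Itô sense, its stationary density is the power-law $\kappa$ density, proportional to $(1+A^2)^{-\kappa}$ with $\kappa=1+1/(2\theta)$. The Fokker–Planck convention of [1] lowers $\kappa$ by one. The tail-index is
$$\alpha=2\kappa-1=1+1/\theta .$$

### 2.1 Related Work

Gürbüzbalaban et al. [3] and Hodgkinson and Mahoney [4] derived heavy stationary tails from multiplicative noise. Later work bounds the index of homogenized SGD [5], studies polynomial escape times [6, 7], and gives exact tail laws for infinite-variance gradients [8]. These results concern the law of the iterate. For gradient noise, Xie et al. [9] pointed out that pooling coordinates differs from resampling minibatches.

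Barsbey et al. [10] deduce compressibility from the hypothesis that the weights become independent and heavy-tailed at large width. Wan et al. [11] obtain such behavior by injecting heavy-tailed noise. Our theorem tests this hypothesis for plain SGD.

In the usual mean-field limit, the minibatch noise vanishes [12]. De Bortoli et al. [13] keep a diffusion term with independent noises, and Gess et al. [14] keep the noise shared between neurons.

We use several established ideas. Tracking the Gram matrix of the hidden layer goes back to Saad and Solla [15]; see also [16]. The kernels that appear are the arc-cosine kernels [17], and fixed points of correlation maps are familiar from signal propagation [18]. Our limit is a stochastic flow of kernels in the sense of [19]. Economists also distinguish aggregate from individual shocks in models of wealth tails [20]. What is new, to our knowledge, is the derivation of private noise from shared minibatches and the resulting exact index.

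## 3 Approximating SGD by Coupled Power-law Dynamics

Section 3.1 describes the gradient noise, and Section 3.2 gives the limit of SGD. All proofs are in the Appendix. We make two assumptions throughout.

**Assumption A.** The activation $\sigma$ is Lipschitz and piecewise $C^1$. The limits $\sigma'_\pm=\lim_{z\to\pm\infty}\sigma'(z)$ exist and are normalized by $(\sigma_+')^2+(\sigma_-')^2=2$. Away from the kinks, $\psi(z)=\frac12\big(\sigma'(z)^2+\sigma'(-z)^2\big)$ satisfies $\sup\psi\le3\inf\psi$.

Up to a constant factor, this covers the identity, ReLU, leaky ReLU, the absolute value and ELU. It also covers GELU, SiLU and softplus. Before normalization, these three satisfy $\sigma'(z)+\sigma'(-z)=1$ and $-0.2\le\sigma'\le1.2$, so $0.25\le\psi\le0.74$.

**Assumption B.** The batch size, the activation and the law of $\zeta$ are fixed. We let $d,m\to\infty$, at any relative rate, with
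$$\lambda_a\to\infty,\qquad \lambda_w/\lambda_a\to\infty,\qquad\eta\lambda_w\to0,\qquad \theta:=\frac{\eta^2s^4d}{4b^2\lambda_a\lambda_w}\in(0,\infty)\ \text{ fixed}.$$

The first condition says that weight decay supplies the restoring force, while the data term supplies the noise. The second says that the hidden layer relaxes faster than the output layer. An example is $s=1$, $\lambda_a=d^{0.1}$, $\lambda_w=d^{0.2}$ and $\eta=2b\sqrt\theta\,d^{-0.35}$.

### 3.1 Noise Structure of the Two-Layer Network

Put
$$\delta=\eta\lambda_a,\qquad h=\eta\lambda_w,\qquad v_j=w_j-w_j^0,\qquad A_j=s\sqrt{\frac{\eta d}{2b\lambda_w}}\;a_j.$$
One step of SGD is exactly
$$A_j^+=(1-\delta)A_j+\sqrt{2\theta\delta}\,U_j,\qquad v_j^+=(1-h)v_j+\sqrt{2h}\,A_jV_j, \tag{2}$$
where
$$U_j=\frac1{\sqrt b}\sum_{i=1}^b(\zeta_i-\bar f(x_i))\,\sigma(w_j\cdot x_i),\qquad V_j=\frac1{\sqrt{bd}}\sum_{i=1}^b(\zeta_i-\bar f(x_i))\,\sigma'(w_j\cdot x_i)\,x_i,$$
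$$\bar f(x)=\frac{f(x)-f_0(x)}s=\frac{\sqrt\delta}{\lambda_a\sqrt{2\theta b}}\cdot\frac1m\sum_kA_k\,\sigma(w_k\cdot x).$$

A large output weight increases the noise in its hidden row, and a long hidden row increases the noise in its output weight. Since the rows relax quickly, (2) suggests the balance
$$v_j\cdot v_k\approx A_jA_k\,\mathbb E_x[\sigma'(w_j\cdot x)\sigma'(w_k\cdot x)].$$
The next proposition solves this balance for the length $r$ of a row and the cosine $\varrho$ between two distinct rows. We write $\mathbb E_\rho$ for expectation over standard Gaussians $g,g'$ with correlation $\rho$.

The activation enters the tail through one constant. Let $\beta=(\sigma'_+-\sigma'_-)^2/4\in[0,1]$. For $\beta>0$, define $\varphi\in(0,\pi/2]$ and $\gamma$ by
$$\frac{1-\cos\varphi}{\varphi}=\frac{2\beta}\pi,\qquad\gamma=\sin^2\varphi\,\Big(1-\frac{\tan(\varphi/2)}\varphi\Big). \tag{3}$$
Since $\varphi/2<\tan(\varphi/2)<\varphi$, we have $0<\gamma<1/2$. For $\beta=0$, put $\gamma=0$.

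**Proposition 1.**

*(i) For each $A\in\mathbb R$, the equation $r^2=1+A^2\,\mathbb E\,\sigma'(rg)^2$ has a unique solution $r=r(A)\ge1$. It is smooth and even, and $r(A)\sim|A|$ at infinity.*

*(ii) With $r=r(A)$ and $r'=r(A')$, the map*
$$F_{A,A'}(\rho)=\frac{AA'}{rr'}\,\mathbb E_\rho[\sigma'(rg)\sigma'(r'g')]$$
*has a unique fixed point $\varrho=\varrho(A,A')$ in $[-1,1]$. It is smooth and $|\varrho|<1$. For $(A,A')$ in a compact set there is $c>0$ such that*
$$(\rho-\varrho)\,(F_{A,A'}(\rho)-\rho)\le-c\,(\rho-\varrho)^2\quad\text{for all }\rho\in[-1,1]. \tag{4}$$

*(iii) Define*
$$C(A)=\mathbb E\,\sigma(rg)^2,\qquad K(A,A')=\mathbb E_{\varrho(A,A')}[\sigma(rg)\sigma(r'g')].$$
*Both are smooth, and $C(A)>K(A,A)$. Moreover, $K(A,A')=\langle\Phi(A),\Phi(A')\rangle$ for a locally Lipschitz map $\Phi:\mathbb R\to\ell^2$.*

*(iv) As $A\to+\infty$, we have $C(A)/A^2\to1$, and $\Phi(A)/A$ converges to a vector $\Phi_+$ with $|\Phi_+|^2=1-\gamma$.*

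Here $C(A)$ is the noise variance of one output weight, and $K(A,A')$ is the covariance between two distinct ones. By (iv), two very large weights of the same sign have noise correlation close to $1-\gamma$. The reason is that neurons with slightly different rows gate the same sample differently. When $\beta>0$, this difference grows until their rows are at angle $\varphi$.

### 3.2 Coupled Power-law Dynamics

Let $W$ be a sequence of independent Brownian motions, and let $B_1,B_2,\dots$ be further independent Brownian motions. Consider
$$dA_j=-A_j\,dt+\sqrt{2\theta}\,\Big(\langle\Phi(A_j),dW\rangle+\sqrt{C(A_j)-K(A_j,A_j)}\;dB_j\Big),\qquad A_j(0)=0. \tag{5}$$
The coefficients are locally Lipschitz with linear growth, so there is a unique strong solution. Given the shared noise $W$, the $A_j$ are independent and identically distributed. Let $\mu_t$ be the conditional law of $A_1(t)$ given $W$. For any law $\mu$, let $\mu^{\rm hid}$ be the law of $r(A)g$, where $A\sim\mu$ and $g\sim\mathcal N(0,1)$ are independent.

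**Theorem 2.** *For each fixed $J$, the SGD weights $(A_1,\dots,A_J)$ at step $\lfloor t/\delta\rfloor$ converge in distribution, as processes, to the solution of (5). For each fixed $t$, the histograms of the two layers at that step converge jointly in distribution:*
$$\Big(\frac1m\sum_j\mathrm{Dirac}(A_j),\ \ \frac1{md}\sum_{j,i}\mathrm{Dirac}(\sqrt d\,w_{ji})\Big)\ \Longrightarrow\ (\mu_t,\mu_t^{\rm hid}).$$

**Corollary 3.** *Each $A_j$ in (5) solves $dA=-A\,dt+\sqrt{2\theta C(A)}\,d\bar B$ for some Brownian motion $\bar B$. Its stationary density*
$$p(A)\propto\frac1{C(A)}\exp\Big(-\int_0^A\frac{u\,du}{\theta C(u)}\Big)$$
*has tail-index $\alpha=1+1/\theta$. If $\sigma$ is positively homogeneous, then $C(A)=1+A^2$ and the equation is (1). As $t\to\infty$, the random measure $\mu_t$ converges in distribution to a random measure $\mu_\infty$ whose mean has density $p$.*

In particular, a single output weight has the same limiting dynamic in a ReLU network and in a linear network. The two networks differ in their histograms.

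## 4 Tail-Index of the Weight Histogram

Our main result gives the tail of the long-time histogram $\mu_\infty$.

**Theorem 4.** *Almost surely, $\mu_\infty$ and $\mu_\infty^{\rm hid}$ both have tail-index*
$$\frac\alpha\gamma=\frac1\gamma\Big(1+\frac{4b^2\lambda_a\lambda_w}{\eta^2s^4d}\Big),$$
*which is infinite when $\gamma=0$. If $\gamma>0$, then for every real $q>0$,*
$$\mathbb E\big[\mu_\infty((x,\infty))^q\big]=x^{-\frac{q\alpha}{\gamma+q(1-\gamma)}+o(1)}\qquad(x\to\infty). \tag{6}$$

The idea is as follows. The logarithm of a large weight behaves like a Brownian motion with negative drift. Across runs, both the shared and the private noise can push it upward. Within one run, the shared noise is a fixed path that grows sublinearly. Only the private fraction $\gamma$ of the variance is then available to overcome the drift.

**Table 1.** Tail-indices across runs and within a run, with constants computed from (3).

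| Activation | $\beta$ | $\gamma$ | One weight, many runs | One run, many weights |
|---|---|---|---|---|
| Identity | $0$ | $0$ | $\alpha$ | $\infty$ |
| ReLU, GELU, SiLU, softplus, ELU | $1/2$ | $\approx0.181$ | $\alpha$ | $\approx5.53\,\alpha$ |
| Absolute value | $1$ | $1-2/\pi$ | $\alpha$ | $\approx2.75\,\alpha$ |

**Comparison with other dynamics.** For an integer $q$, the left side of (6) is the probability that $q$ given weights all exceed $x$. Independent weights would give the exponent $q\alpha$. A multivariate power-law density with the same marginal index would give $\alpha$. For $q\ge2$ and $\gamma>0$, SGD lies strictly between these two models.

The multivariate model is correct for the linear network. There $K(A,A')=AA'$, and (5) becomes
$$dA_j=-A_j\,dt+\sqrt{2\theta}\,(A_j\,dW+dB_j)$$
with a scalar $W$. Given $W$, this equation is linear in $B_j$, so the histogram is a centered Gaussian with a random variance.

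Since $\alpha>1$ and $\gamma<1/2$, Theorem 4 has the following immediate consequence.

**Corollary 5.** *For every $\theta>0$, the histograms $\mu_\infty$ and $\mu_\infty^{\rm hid}$ almost surely have finite variance. When $\beta=1/2$, as for ReLU, they almost surely have a finite fifth moment. The stationary density $p$ has infinite variance whenever $\theta>1$.*

So the independence hypothesis of [10] fails in this model, and an infinite-variance stationary law does not give an infinite-variance histogram. On the other hand, for $\gamma>0$ the histogram does have a power-law tail whose index increases with the batch size. This agrees qualitatively with the observations in [1].

**Remark (dropout).** Suppose that each hidden unit is multiplied, in each sample, by an independent $\mathrm{Bernoulli}(p_0)/\sqrt{p_0}$ variable with $p_0<1$. Second moments of one neuron are unchanged, and mixed moments of two distinct neurons are multiplied by $p_0$. The proofs therefore apply with a factor $p_0$ inserted in the definitions of $F$ and $K$. In the notation of (7) below, they give $\gamma=1-p_0k_1(\rho_0)$, where $\rho_0=p_0k_0(\rho_0)$. Hence $\gamma\ge1-p_0$, and strong dropout does allow a histogram index below $2$.

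## 5 Conclusion

For plain SGD on a two-layer network, we determined the tail-index of a single weight and that of the weight histogram. Their ratio depends only on the asymptotic slopes of the activation.

The results have a limited scope. They describe noise-dominated fluctuations around a regularized minimum, with fresh Gaussian data and a fast hidden layer, and no features are learned in this regime. The limits are ordered: first $d,m\to\infty$, then $t\to\infty$, then $x\to\infty$. We report no experiments and do not claim that the constant $5.53$ holds for deep networks. Finding the private fraction of the noise during feature learning is a natural next problem.

## 6 Appendix

### 6.1 Proof for the Noise Structure (Proposition 1)

**(i)** Let $\Lambda(R)=\mathbb E\,\sigma'(\sqrt Rg)^2=\mathbb E\,\psi(\sqrt Rg)$ and $\psi_0=\inf\psi$. Since $\psi\to1$ at infinity, Assumption A gives $1/3\le\Lambda\le3$ and $\Lambda(\infty)=1$. Differentiating the Gaussian density shows that $\Lambda$ is smooth and
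$$R\Lambda'(R)=\tfrac12\mathbb E\big[(g^2-1)(\psi(\sqrt Rg)-\psi_0)\big]\le\psi_0\,\mathbb E(g^2-1)_+\le\tfrac12\Lambda(R).$$
The last step uses $\mathbb E(g^2-1)_+=\sqrt{2/(\pi e)}<1/2$. Hence $\chi(R)=(R-1)/\Lambda(R)$ satisfies $\chi'\ge1/(2\Lambda)\ge1/6$ on $[1,\infty)$. The solution is $r(A)^2=\chi^{-1}(A^2)$, which has the stated properties.

**(ii)** Let $u_n(A)$ be the coefficients of $z\mapsto(A/r)\sigma'(rz)$ in the orthonormal Hermite basis. Then
$$F_{A,A'}(\rho)=\sum_{n\ge0}u_n(A)u_n(A')\rho^n,\qquad\sum_nu_n(A)^2=1-r^{-2}<1.$$
By Cauchy–Schwarz, $F$ maps the closed complex unit disc into a strictly smaller disc. By Rouché's theorem, $F(\rho)-\rho$ has exactly one zero $\varrho$ there, and this zero is simple. It is real by conjugation.

The function $F$ is jointly continuous for $\rho\in[-1,1]$, because $\sigma'(r\,\cdot)$ is continuous in $r$ in the Gaussian $L^2$ space. It is jointly smooth for $|\rho|<1$, because the Gaussian density is. The implicit function theorem shows that $\varrho$ is smooth.

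The quotient $(F(\rho)-\rho)/(\rho-\varrho)$ therefore extends continuously to $\mathbb R^2\times[-1,1]$. It never vanishes, and it is negative at $\rho=1$. Compactness gives (4).

**(iii)** By the Schwarz–Pick lemma, $F$ is a strict contraction in the hyperbolic metric. So the iteration $\varrho_0=0$, $\varrho_{l+1}=F(\varrho_l)$ converges to $\varrho$. By the Schur product theorem, each $\varrho_l$ is a positive semidefinite kernel in $(A,A')$. The same then holds for $\varrho$ and for
$$K(A,A')=\sum_n\hat\sigma_n(A)\hat\sigma_n(A')\,\varrho(A,A')^n,$$
where the $\hat\sigma_n(A)$ are the Hermite coefficients of $\sigma(r\,\cdot)$.

The functions $C$ and $K$ are smooth for the same reason as $F$. Hence $K$ has a feature map $\Phi$ into $\ell^2$. This map is locally Lipschitz because
$$|\Phi(A)-\Phi(A')|^2=\int_A^{A'}\!\!\int_A^{A'}\partial_1\partial_2K.$$
Finally, $C(A)-K(A,A)=\sum_{n\ge1}\hat\sigma_n(A)^2\big(1-\varrho(A,A)^n\big)>0$, since $\sigma$ is not constant.

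**(iv)** Let $\sigma_\infty$ be the positively homogeneous function with slopes $\sigma'_\pm$. As $r\to\infty$, we have $\sigma(r\,\cdot)/r\to\sigma_\infty$ and $\sigma'(r\,\cdot)\to\sigma_\infty'$ in Gaussian $L^2$. In particular, $C(A)\sim A^2$. The Gaussian formulas for the sign and the absolute value give
$$\begin{aligned}k_0(\rho)&:=\mathbb E_\rho[\sigma_\infty'(g)\sigma_\infty'(g')]=1-\frac{2\beta}\pi\arccos\rho,\\ k_1(\rho)&:=\mathbb E_\rho[\sigma_\infty(g)\sigma_\infty(g')]=\rho\,k_0(\rho)+\frac{2\beta}\pi\sqrt{1-\rho^2}.\end{aligned} \tag{7}$$
As $A,A'\to+\infty$, the map $F_{A,A'}$ tends to $k_0$ uniformly on $[-1,1]$.

Suppose $\beta>0$. The function $(1-\cos t)/t$ increases strictly from $0$ on $(0,2]$ and equals $2/\pi$ at $\pi/2$. So (3) has a unique solution $\varphi$, and $k_0(\rho)-\rho$ changes sign at $\rho=\cos\varphi$. For large $A,A'$, the map $F_{A,A'}$ thus has a fixed point near $\cos\varphi$. By uniqueness, $\varrho(A,A')\to\cos\varphi$. Therefore
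$$\frac{K(A,A')}{AA'}\to k_1(\cos\varphi)=\cos^2\varphi+\frac{2\beta}\pi\sin\varphi=1-\gamma.$$
If $\beta=0$, then $k_0\equiv1$ and $\varrho\to1$, so the limit is again $1-\gamma$.

In both cases, expanding $|\Phi(A)/A-\Phi(A')/A'|^2$ shows that $\Phi(A)/A$ is Cauchy. Its limit has squared norm $1-\gamma$. $\Box$

### 6.2 Proof for the Limit of SGD (Theorem 2)

Fix $J$, a time horizon $T$ and a level $M$. Give neuron $k$ the weight $\omega_k=1/m+\mathbf 1\{k\le J\}$, and set
$$S=\sum_k\omega_kA_k^2,\qquad G=\sum_k\omega_k|v_k|^2,\qquad\mathcal E=S+c_0\frac\delta hG,\qquad\tau=\min\{n:\mathcal E_n>M\}.$$
The constant $c_0$ is chosen in Step 2 and does not depend on $M$.

We write $\mathbb E_n$ for expectation given the past at step $n$, and $\Delta$ for a one-step increment. One-step estimates are made on $\{n<\tau\}$, for $d$ large depending on $M$. Constants hidden in $\lesssim$ do not depend on $d,m,n,M$. Those hidden in $\lesssim_M$ may depend on $M$.

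**Step 1: one-step moments.** Minkowski's inequality and Cauchy–Schwarz bound the Gaussian $L^q$ norms of $\bar f$:
$$\|\bar f\|_q\lesssim\lambda_a^{-1}\sqrt{\delta S(1+G)}\lesssim_M\lambda_a^{-1}\sqrt h. \tag{8}$$
The label noise is centered and independent of $x$. So for every neuron $k$ and every past-measurable vector $\xi$,
$$\begin{gathered}|\mathbb E_nU_k|\lesssim\|\bar f\|_2(1+|v_k|),\qquad|\mathbb E_nV_k|\lesssim\|\bar f\|_2,\\ \mathbb E_n|U_k|^q\lesssim(1+|v_k|)^q,\qquad\mathbb E_n|V_k|^q\lesssim1,\qquad\mathbb E_n(\xi\cdot V_k)^2\lesssim|\xi|^2/d.\end{gathered} \tag{9}$$

**Step 2: a priori bounds.** Square the recursions (2) and sum with the weights $\omega_k$. By (8) and (9), the cross terms are $\lesssim_M\lambda_a^{-1}\delta(1+G)$ for $S$ and $\lesssim_M\lambda_a^{-1}h\sqrt G$ for $G$. Since $\lambda_a\to\infty$, there is $c_0$ independent of $M$ such that
$$\mathbb E_n\Delta S\le c_0\delta(1+G),\qquad\mathbb E_n\Delta G\le-hG+c_0h(1+S).$$
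The terms in $G$ cancel in $\mathcal E$, so $\mathbb E_n\Delta\mathcal E\le c_1\delta(1+\mathcal E)$ with $c_1=c_0+c_0^2$. As $\mathcal E_0=0$, optional stopping gives
$$\mathbb P(\tau\le T/\delta)\le e^{c_1T}/M. \tag{10}$$

Let $\mathbf X=(\sqrt{\omega_k}A_kV_k)_k$. On $\{n\le\tau\}$, the vector $(\sqrt{\omega_k}v_k)_k$ at step $n$ equals
$$\sqrt{2h}\sum_{l<n}(1-h)^{n-1-l}\,\mathbf 1\{l<\tau\}\,\mathbf X_l.$$
By (8) and (9), $|\mathbb E_l\mathbf X_l|\lesssim_M\sqrt h$ and $\mathbb E_l|\mathbf X_l|^q\lesssim_M1$. The conditional means thus contribute a bounded amount to this sum. We apply Burkholder's inequality, whose constant in a Hilbert space is dimension-free, to the rest. This gives
$$\sup_n\mathbb E[G_n^q;\,n\le\tau]\lesssim_M1\quad\text{for every }q. \tag{11}$$

From now on $j,k\le J$. We write $X_n=o(1)$ if $\sup_n\mathbb E[|X_n|^q;n<\tau]\to0$ for every $q$, and $o(h)$ means $h\cdot o(1)$. Abbreviate $\sigma_j=\sigma(w_j\cdot x)$ and $\sigma_j'=\sigma'(w_j\cdot x)$. From (8), (11) and $\mathbb E\big||x|^2/d-1\big|\le\sqrt{2/d}$, we get
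$$\mathbb E_n[U_jU_k]=\mathbb E_x[\sigma_j\sigma_k]+o(1),\qquad\mathbb E_n[V_j\cdot V_k]=\mathbb E_x[\sigma_j'\sigma_k']+o(1). \tag{12}$$

**Step 3: the hidden rows are in balance.** We use the following observation. Let $D$ be adapted, with $D_0=0$ and with all moments uniformly bounded before $\tau$. Suppose that for some adapted $X$ and some $c>0$,
$$\mathbb E_n\Delta D=hX+o(h),\qquad\mathbb E_n(\Delta D)^2=o(h),\qquad DX\le-cD^2+o(1). \tag{13}$$
Then $D=o(1)$. Indeed, $x_n=\mathbb E[D_n^2;n<\tau]$ satisfies $x_{n+1}\le(1-2ch)x_n+o(h)$, so $\sup_nx_n\to0$. Higher moments follow by interpolation.

By (2), (8), (9) and (12),
$$\begin{aligned}\mathbb E_n\Delta(v_j\cdot w_k^0)&=-h\,v_j\cdot w_k^0+o(h),\\ \mathbb E_n\Delta(v_j\cdot v_k)&=2h\big(A_jA_k\,\mathbb E_x[\sigma_j'\sigma_k']-v_j\cdot v_k\big)+o(h).\end{aligned}$$
Both increments have conditional second moment $\lesssim_M(h^2+h/d)(1+G)^2=o(h)$.

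Below we also use smooth functions of $(A_j,A_k)$, which we cut off smoothly outside $[-\sqrt M,\sqrt M]^2$. Their increments have conditional mean and second moment $\lesssim_M\delta(1+G)$. This is $o(h)$ because $\delta/h\to0$. We now apply (13) three times.

*Overlap with the initialization.* Take $D=v_j\cdot w_k^0$ and $X=-D$. This gives $v_j\cdot w_k^0=o(1)$. Also $w_j^0\cdot w_k^0=o(1)$ for $j\ne k$. Hence
$$w_j\cdot w_k=\mathbf 1\{j=k\}+v_j\cdot v_k+o(1).$$

*Lengths.* Put $R=1+|v_j|^2$ and $D=R-r(A_j)^2$. The function $\Lambda$ is uniformly continuous on $[1/2,\infty)$, so $\mathbb E_x[(\sigma_j')^2]=\Lambda(R)+o(1)$. We can therefore take
$$X=-2\Lambda(R)\big(\chi(R)-\chi(r(A_j)^2)\big).$$
Then $DX\le-D^2/9$, and we obtain $|w_j|=r(A_j)+o(1)$.

*Angles.* For $j\neq k$, let $\rho_{jk}$ be the cosine between $w_j$ and $w_k$, set to $0$ if a row vanishes. Write $r_j=r(A_j)$, and take $D=v_j\cdot v_k-r_jr_k\varrho(A_j,A_k)$. The previous two cases give
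$$D=r_jr_k\big(\rho_{jk}-\varrho(A_j,A_k)\big)+o(1),$$
and they allow us to take $X=2r_jr_k\big(F_{A_j,A_k}(\rho_{jk})-\rho_{jk}\big)$. Inequality (4) verifies (13). Hence $\rho_{jk}=\varrho(A_j,A_k)+o(1)$.

**Step 4: the diffusion limit.** Let $\Gamma_{jj}=C(A_j)$ and $\Gamma_{jk}=K(A_j,A_k)$ for $j\ne k$. Steps 1–3 give
$$\mathbb E_n\Delta A_j=-\delta A_j+o(\delta),\qquad\mathbb E_n[\Delta A_j\Delta A_k]=2\theta\delta\,\Gamma_{jk}+o(\delta),$$
and $\mathbb E[|\Delta A_j|^4;n<\tau]\lesssim_M\delta^2$. By Burkholder's inequality, for $n,n'\le T/\delta$,
$$\mathbb E|A_j(n\wedge\tau)-A_j(n'\wedge\tau)|^4\lesssim_M(\delta|n-n'|)^2.$$
So the stopped, linearly interpolated processes are tight. By (10), the unstopped ones are tight too.

Let $\mathcal L$ be the generator of the first $J$ equations in (5), and let $\phi\in C_c^3(\mathbb R^J)$. By Taylor's formula,
$$\phi(A(n\wedge\tau))-\delta\sum_{l<n\wedge\tau}\mathcal L\phi(A(l))$$
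is a martingale up to an error that tends to zero in $L^1$. Since $\phi$ and $\mathcal L\phi$ are bounded, (10) shows that removing $\tau$ costs $O(1/M)$ in $L^1$. Letting $M\to\infty$, we see that every limit point solves the martingale problem for $\mathcal L$.

The matrix $\Gamma$ is smooth and positive definite, and it has quadratic growth. Its square root is thus locally Lipschitz with linear growth, so the martingale problem has a unique solution. This proves the first claim.

**Step 5: the histograms.** Let $\hat\mu$ be the output histogram at step $\lfloor t/\delta\rfloor$. The neurons are exchangeable. So for bounded continuous $\phi_1,\dots,\phi_J$,
$$\mathbb E\prod_{j\le J}\hat\mu(\phi_j)=\mathbb E\prod_{j\le J}\phi_j(A_j)+O(1/m)\ \longrightarrow\ \mathbb E\prod_{j\le J}\mu_t(\phi_j).$$
The case $J=1$ gives tightness, and these moments determine the law of a random probability measure. Hence $\hat\mu\Rightarrow\mu_t$.

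The law of $w_1$ is rotation invariant, so its direction is that of a standard Gaussian vector independent of $|w_1|$. The law of large numbers, Step 3 and (10) give, for bounded Lipschitz $\phi$,
$$\mathbb E\Big|\frac1d\sum_i\phi(\sqrt d\,w_{1i})-\mathbb E_g\,\phi(r(A_1)g)\Big|\to0.$$
Averaging over neurons shows that the hidden histogram is asymptotically $\hat\mu^{\rm hid}$. The map $\mu\mapsto\mu^{\rm hid}$ is weakly continuous, which completes the proof. $\Box$

### 6.3 Proof for the Stationary Distribution (Corollary 3)

The scalar equation follows from Lévy's characterization of Brownian motion. The density $p$ solves $(\theta Cp)'=-Ap$, so it is stationary. Since $C(A)\sim A^2$, we have $p(A)=|A|^{-2-1/\theta+o(1)}$. This gives the tail-index and a finite first moment. For homogeneous $\sigma$, we have $\Lambda\equiv1$ and $C=r^2=1+A^2$.

Let $A^*$ be a stationary solution of one equation in (5) on $(-\infty,0]$, driven by $(W,B)$ and with marginal $p$. It exists by Kolmogorov's extension theorem. Define
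$$\mu_\infty=\mathrm{Law}(A^*(0)\mid W).$$

Let $A^T$ be driven by the same noises and started from $0$ at time $-T$. By pathwise uniqueness, $A^*-A^T$ does not change sign. So $e^t|A^*(t)-A^T(t)|$ is a nonnegative local martingale, and
$$\mathbb E|A^*(0)-A^T(0)|\le e^{-T}\int|u|\,p(u)\,du.$$
This bounds the expected 1-Wasserstein distance between $\mu_\infty$ and $\mathrm{Law}(A^T(0)\mid W)$. The latter has the same distribution as $\mu_T$. $\Box$

### 6.4 Proof for the Tail-Index (Theorem 4)

Put $Y=\operatorname{arcsinh}A^*$ and $\nu=1+\theta$. Itô's formula gives
$$dY=\mathfrak b(Y)\,dt+\langle\Psi(Y),dW\rangle+\varsigma(Y)\,dB,$$
where, with $A=\sinh y$,
$$\mathfrak b(y)=-\Big(1+\frac{\theta C(A)}{1+A^2}\Big)\tanh y,\qquad\Psi(y)=\frac{\sqrt{2\theta}\,\Phi(A)}{\sqrt{1+A^2}},\qquad\varsigma(y)^2=2\theta\,\frac{C(A)-K(A,A)}{1+A^2}.$$
By Proposition 1, these coefficients are bounded and continuous. As $y\to+\infty$ they converge to $-\nu$, $\Psi_+$ and $\varsigma_+$, with
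$$|\Psi_+|^2=2\theta(1-\gamma),\qquad\varsigma_+^2=2\theta\gamma.$$
The function $\varsigma$ is even and positive, so $\inf\varsigma>0$ when $\gamma>0$.

Define
$$P_L=\mathbb P(Y_0>L\mid W)=\mu_\infty((\sinh L,\infty)),\qquad\Theta_q=\theta\big(\gamma+q(1-\gamma)\big),\qquad Z=\langle\Psi_+,W\rangle.$$
For a process $X$, write $\Delta_tX=X_0-X_{-t}$. Note that the exponent in (6) is $q\nu/\Theta_q$, and that $\nu/\Theta_0=\alpha/\gamma$.

**Step 1: upper bounds.** Fix $q>0$ and $\epsilon\in(0,1/4)$. Choose $y_0$ such that on $[y_0,\infty)$,
$$\mathfrak b\le-(1-\epsilon)\nu,\qquad|\Psi-\Psi_+|^2+(\varsigma-\varsigma_+)^2\le\epsilon^3.$$
Define the martingale increments
$$dN=\mathbf 1\{Y\ge y_0\}\big(\langle\Psi(Y)-\Psi_+,dW\rangle+(\varsigma(Y)-\varsigma_+)\,dB\big).$$
Let $O_n$ be the oscillation of $Y$ on $[-n-1,-n]$. It has Gaussian tails uniformly in $n$, because the coefficients are bounded.

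Suppose $Y_0>L>y_0$. Let $n\ge0$ be the largest integer such that $Y\ge y_0$ on $[-n,0]$. It is almost surely finite, since $Y$ is an ergodic diffusion with a positive stationary density. Then $Y_{-n}\le y_0+O_n$, and so
$$L<y_0+O_n-(1-\epsilon)\nu n+\Delta_nZ+\varsigma_+\Delta_nB+\Delta_nN. \tag{14}$$

Let $\mathcal B_L$ be the event that $y_0+O_n+\Delta_nN>\epsilon(L+\nu n)$ for some $n\geq0$. The quadratic variation of $N$ on $[-n,0]$ is at most $\epsilon^3n$. The exponential martingale inequality therefore gives
$$\mathbb P\big(\Delta_nN>\tfrac\epsilon2(L+\nu n)\big)\le e^{-(L+\nu n)/(8\epsilon)}.$$
Summing over $n$ and using the tails of $O_n$, we get $\mathbb P(\mathcal B_L)=O(e^{-L/(8\epsilon)})$.

Outside $\mathcal B_L$, inequality (14) implies $\Delta_nZ+\varsigma_+\Delta_nB\ge(1-2\epsilon)(L+\nu n)$. We apply Chernoff's bound to $B$, which is independent of $W$, with parameter $z=(1-3\epsilon)\nu/\Theta_q$:
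$$P_L\le\mathbb P(\mathcal B_L\mid W)+\sum_{n\ge0}\exp\big(z\Delta_nZ+z^2\theta\gamma n-z(1-2\epsilon)(L+\nu n)\big).$$
The first term has $q$-th moment at most $\mathbb P(\mathcal B_L)^{\min(q,1)}$. The $n$-th summand has $q$-th moment
$$\exp\big(qz^2\Theta_qn-qz(1-2\epsilon)(L+\nu n)\big)=\exp\big(-qz(1-2\epsilon)L-qz\epsilon\nu n\big).$$
We sum by subadditivity if $q\le1$, and by Minkowski's inequality otherwise. Letting $\epsilon\to0$ gives
$$\limsup_{L\to\infty}L^{-1}\log\mathbb EP_L^q\le-q\nu/\Theta_q. \tag{15}$$
Now apply Markov's inequality and the Borel–Cantelli lemma along integer $L$. Since $P_L$ is monotone in $L$, we get $\limsup L^{-1}\log P_L\le-\nu/\Theta_q$ almost surely. Letting $q\downarrow0$ yields the almost sure upper bound $-\alpha/\gamma$, including when $\gamma=0$.

**Step 2: lower bounds.** Assume $\gamma>0$. Fix $q\ge0$ and $\epsilon\in(0,1)$, and put $z=\nu/\Theta_q$ and $T=(1+\epsilon)L/\nu$. Define a function $u$ by
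$$\mathfrak b(y)+qz\langle\Psi(y),\Psi_+\rangle+\varsigma(y)u(y)=\nu.$$
It is bounded and continuous. Since $z(\varsigma_+^2+q|\Psi_+|^2)=2\nu$, we have $u(+\infty)=z\varsigma_+$. Set
$$D_1=\exp\Big(qz\Delta_TZ-\tfrac12q^2z^2|\Psi_+|^2T\Big),\qquad D_2=\exp\Big(\int_{-T}^0u(Y)\,dB-\tfrac12\int_{-T}^0u(Y)^2dt\Big),$$
and let $d\tilde{\mathbb P}=D_1D_2\,d\mathbb P$.

Girsanov's theorem has two consequences under $\tilde{\mathbb P}$. First, $Y$ has constant drift $\nu$ on $[-T,0]$, and $Y_{-T}$ keeps its stationary law, which has exponential tails. Second, $W$ gains only the deterministic drift $qz\Psi_+$ on $[-T,0]$. The law of $W$ thus has density $D_1$, which means that
$$\mathbb E[D_2\mid W]=1. \tag{16}$$

Let $\mathcal G_L$ be the event that

- $Y_{t-T}>\nu t-\epsilon L$ for all $t\in[0,T]$, and
- the $\tilde{\mathbb P}$-martingale parts of $\log D_1$ and $\log D_2$ are at most $\epsilon L$.

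All martingales involved have quadratic variation $O(L)$. Hence $\tilde{\mathbb P}(\mathcal G_L^c)=O(e^{-cL})$ for some $c>0$ depending on $\epsilon$ and $q$.

On $\mathcal G_L$ we have $Y_0>L$. Also $Y_{t-T}>\epsilon L$ for $t\ge2\epsilon L/\nu$, so $u(Y)$ is uniformly close to $z\varsigma_+$ at those times when $L$ is large. Consequently, on $\mathcal G_L$,
$$\log D_1\le\frac{q^2z^2\theta(1-\gamma)}\nu L+O(\epsilon L),\qquad\log D_2\le\frac{z^2\theta\gamma}\nu L+O(\epsilon L), \tag{17}$$
with implied constants independent of $\epsilon$.

Let $\mathcal H_L=\{\tilde{\mathbb P}(\mathcal G_L\mid W)\ge1/2\}$. This event depends only on $W$, and $\tilde{\mathbb P}(\mathcal H_L^c)=O(e^{-cL})$ by Markov's inequality. By (16), $\tilde{\mathbb P}(\mathcal G_L\mid W)=\mathbb E[D_2\mathbf 1_{\mathcal G_L}\mid W]$. Together with (17), this shows that on $\mathcal H_L$,
$$P_L\ge\tfrac12\exp\Big(-\frac{z^2\theta\gamma}\nu L-O(\epsilon L)\Big). \tag{18}$$

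*The case $q=0$.* Here $D_1=1$, so $\mathbb P(\mathcal H_L^c)=\tilde{\mathbb P}(\mathcal H_L^c)$, which is summable over integer $L$. Moreover $z^2\theta\gamma/\nu=\alpha/\gamma$. The Borel–Cantelli lemma and monotonicity, followed by $\epsilon\to0$, give $\liminf L^{-1}\log P_L\ge-\alpha/\gamma$ almost surely.

*The case $q>0$.* Since $D_1$ depends only on $W$, its bound in (17) holds almost surely on $\mathcal H_L$. Hence, for large $L$,
$$\mathbb P(\mathcal H_L)=\tilde{\mathbb E}[D_1^{-1};\mathcal H_L]\ge\tfrac12\exp\Big(-\frac{q^2z^2\theta(1-\gamma)}\nu L-O(\epsilon L)\Big).$$
Combining this with (18) and letting $\epsilon\to0$ gives
$$\liminf_{L\to\infty}L^{-1}\log\mathbb EP_L^q\ge-qz^2\Theta_q/\nu=-q\nu/\Theta_q.$$
With (15) and $\log\sinh L\sim L$, this proves (6).

**Step 3: the left tail and the hidden layer.** Steps 1 and 2 give the almost sure exponent $\alpha/\gamma$ for the right tail of $\mu_\infty$. The process $-A^*$ solves an equation of the same form with feature map $-\Phi(-\,\cdot)$. This map has the same kernel, because $K(-A,-A')=K(A,A')$. So the left tail has the same exponent.

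Finally, $r(A)$ is comparable to $1+|A|$. Hence there is $c>0$ such that, for every $\epsilon\in(0,1)$ and all large $x$,
$$c\,\mu_\infty(\{|A|>x/c\})\le\mu_\infty^{\rm hid}(\{|u|>x\})\le\mu_\infty(\{|A|>x^{1-\epsilon}\})+\mathbb P(|g|>cx^\epsilon).$$
The last term decays faster than any power of $x$. Letting $\epsilon\to0$ shows that $\mu_\infty^{\rm hid}$ has the same tail-index as $\mu_\infty$. $\Box$
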